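# Data Poisoning Enforces a Lipschitz Bound in Trilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato, Tanaka and Takeda proposed a trilevel model in which an attacker perturbs the training inputs before the learner is fitted, and they observed that the resulting predictor tolerates noise at test time. We ask why an attacker who moves first should have this effect. Suppose that a displacement costs $\gamma$ times its squared Euclidean length. We prove that, after an optimal attack on any learner, some $\sqrt\gamma$-Lipschitz function fits the poisoned data at least as well as the learner does. For scalar labels and a general norm, the best constant is exactly $\sqrt{K\gamma}$, where $\sqrt K$ is the 2-uniform smoothness constant of the norm. Thus it is $\sqrt{(p-1)\gamma}$ for $\ell_p$ with $2\le p<\infty$, and no bound exists for $p<2$ or $p=\infty$. For the original model we obtain a sharp bound on noise sensitivity that holds for all data and all hyperparameters. A spectral initialization extends it to the unrolled gradient method with any numbers of inner iterations.

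## 1 Introduction

**Trilevel learning with data poisoning.** A predictor can be prepared for corrupted inputs by letting an adversary take part in its training. For inputs $X\in\mathbb R^{m\times d}$ and labels $y\in\mathbb R^m$, Sato, Tanaka and Takeda [14] proposed the model

$$
\begin{aligned}
\min_{\tau>0}\ &\|y_{\rm valid}-X_{\rm valid}\,\theta(A)\|_2^2\quad\text{s.t.}\\
&A\in\operatorname*{argmax}_{A'}\ \|y-A'\theta(A')\|_2^2-\gamma\|A'-X\|_F^2\quad\text{s.t.}\\
&\qquad\theta(A')\in\operatorname*{argmin}_{\theta}\ \|y-A'\theta\|_2^2+\Omega(\theta),\qquad \Omega(\theta)=\tau\sum_{j=1}^d\rho(\theta_j),
\end{aligned}\tag{1}
$$

where $\rho$ is a smoothed absolute value. We have rescaled their objectives and read their norm of the perturbation entrywise. In terms of their attack penalty $c$ and hyperparameter $\lambda$, we have $\gamma=c/d$ and $\tau=me^\lambda/d$.

In their experiments, (1) was less sensitive to noisy test inputs than the bilevel model without an attacker. Noise with law $N(0,\sigma^2I)$ raises the expected squared error by exactly $\sigma^2\|\theta\|_2^2$, so stability means that $\theta$ is small. Nothing in (1) obviously requires this. The leader may send $\tau$ to zero, the attacker only wants a bad fit, and the learner has already seen the attack when it chooses $\theta$. We ask whether the attacker nevertheless forces stability, by how much, and whether linearity matters.

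**Existing study on robust learning.** When the learner moves before the adversary, robustness is known to act as regularization [7, 18]. Sinha et al. [15] treat nonlinear models with a penalized adversary. In adversarial classification, optimal adversaries merge differently labeled points at barycenters, and they may split the mass of a point [8]. These results concern min–max problems, whereas (1) has the opposite order of play and is not zero-sum.

**Existing study on poisoning.** Work on poisoning of linear models has mainly sought damaging attacks and defenses against them [5, 11, 12, 17]. Model (1) has since served as a benchmark for multilevel algorithms [10]. Giovannelli et al. [9] exchanged its two lower levels and reported better robustness. To our knowledge, the stability of (1) has so far been supported only by experiments.

**Contribution of this paper.**

- We show that optimally poisoned data admit a $\sqrt\gamma$-Lipschitz fit that is as good as the learner's. This holds for every learner and all input and output dimensions (Theorem 3), although the game need not have a saddle point.
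- For scalar labels, we determine the best constant for every norm on the inputs (Theorem 4).
- We deduce data-independent Lipschitz bounds for regularized learners (Corollary 5). In (1), test noise raises the mean squared error by at most $c\sigma^2$. The constant is sharp for the $\ell_1$ penalty, and it improves to $c/d$ for the ridge penalty.
- We extend the bound for (1) to finitely many inner iterations and to locally optimal attacks (Theorems 7 and 8).

None of these results requires the optimal attack to be unique.

## 2 Related existing methods

### 2.1 Adversarial training

If the learner moves first, stability is elementary. For a linear predictor,
$$\sup_A\ \|y-A\theta\|_2^2-\gamma\|A-X\|_F^2$$
is infinite when $\|\theta\|_2^2>\gamma$, so the learner never chooses such a $\theta$.

More generally, take any norm and any scalar function $h$ with finite robust losses $\zeta_i=\sup_a\{(y_i-h(a))^2-\gamma\|a-x_i\|^2\}$. The function
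$$a\mapsto\min_i\Big\{y_i+\sqrt{\zeta_i+\gamma\|a-x_i\|^2}\Big\}$$
is $\sqrt\gamma$-Lipschitz and lies above $h$, so its robust losses are no larger. Both arguments keep the predictor fixed while the inputs move. In (1), the predictor is refitted after every move.

### 2.2 The gradient method for the trilevel model

The method of [14] replaces $\theta(A)$ by the result $\theta^{(T_3)}(A)$ of $T_3$ gradient steps. It replaces the attack by $T_2$ gradient steps from a fixed initial point and differentiates through both loops. Its approximation theorem concerns the limit of many steps, and it assumes unique lower-level solutions to which the iterates converge uniformly. Section 4 gives a guarantee that does not need convergence.

## 3 Optimal attacks and Lipschitz fits

### 3.1 Attacks that work against every learner

Let $X$ have rows $x_i\in\mathbb R^d$ and let $Y$ have rows $y_i\in\mathbb R^k$, for $i=1,\dots,m$. Fix $\gamma>0$ and a norm $\|\cdot\|$ on $\mathbb R^d$. Labels always carry the Euclidean norm. For a matrix $A$ with rows $a_i$ and a function $h\colon\mathbb R^d\to\mathbb R^k$, put
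$$\ell(h,A)=\sum_i\|y_i-h(a_i)\|_2^2,\qquad \Delta(A)^2=\sum_i\|a_i-x_i\|^2 .$$

A *learner* is any rule $A\mapsto h_A$. It is *linear* if every $h_A$ is a linear function. An *optimal attack* maximizes
$$J(A)=\ell(h_A,A)-\gamma\Delta(A)^2 .$$
The first level only selects the learner, so a statement about all learners covers every decision of the leader.

Whenever we refer to (1), we assume the following.

**Assumption 1.** The function $\rho\colon\mathbb R\to\mathbb R$ is convex and even, and $\rho(t)>\rho(0)=0$ for $t\ne0$.

This covers $t^2$, $|t|$ and the usual smoothings of $|t|$, up to an additive constant. In (1), the learner's minimizers lie in a fixed compact set, and for each $A$ they share the same fitted values. Hence $J$ is continuous. It tends to $-\infty$ at infinity, so an optimal attack exists.

We define two baselines. Write $\bar y_C$ for the mean label of a set $C$ of samples, and let
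$$
\Lambda_{\rm all}=\max_{\mathcal C}\sum_{C\in\mathcal C}\Big(\sum_{i\in C}\|y_i-\bar y_C\|_2^2-\gamma\min_z\sum_{i\in C}\|x_i-z\|^2\Big),\tag{2}
$$
where $\mathcal C$ ranges over partitions of the samples. For the Euclidean norm, also let
$$\Lambda_{\rm lin}=\max_\Pi\ \|\Pi Y\|_F^2-\gamma\|\Pi X\|_F^2,$$
where $\Pi$ ranges over orthogonal projectors of $\mathbb R^m$. Both numbers are nonnegative.

**Lemma 2.** There is an attack with $J(A)\ge\Lambda_{\rm all}$ against every learner. For the Euclidean norm, there is an attack with $J(A)\ge\Lambda_{\rm lin}$ against every linear learner.

*Proof.* Move each block of an optimal partition to its minimizing point $z$. The learner must then predict a single value on the block, and $\bar y_C$ is the best such value. For the second claim, take an optimal $\Pi$ and $A=(I-\Pi)X$. Then $\Pi(Y-A\Theta)=\Pi Y$ for every $\Theta$. ∎

### 3.2 Existence of a Lipschitz fit

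**Theorem 3.** Let the norm be Euclidean, and let $A\in\mathbb R^{m\times d}$ be arbitrary.

(a) Some $\sqrt\gamma$-Lipschitz function $h$ satisfies $\ell(h,A)\le\Lambda_{\rm all}+\gamma\Delta(A)^2$.

(b) Some linear $\sqrt\gamma$-Lipschitz function $h$ satisfies $\ell(h,A)\le\Lambda_{\rm lin}+\gamma\Delta(A)^2$.

Consequently, after an optimal attack on any learner, some $\sqrt\gamma$-Lipschitz $h$ satisfies
$$\ell(h,A)\le\ell(h_A,A).\tag{3}$$
If the learner is linear, $h$ can be chosen linear.

The proof is in Supplementary material A.1. Conclusion (3) follows from Lemma 2 and uses only $J(A)\ge\Lambda_{\rm all}$ or $J(A)\ge\Lambda_{\rm lin}$, respectively. In (a), the function must in general depend on $A$ (Section 5.1), so the argument of Section 2.1 cannot produce it.

Unlike in Section 2.1, the geometry of the norm now matters. Define
$$K=\sup_{x,\ z\neq0}\frac{\|x+z\|^2+\|x-z\|^2-2\|x\|^2}{2\|z\|^2}\in[1,\infty].$$

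**Theorem 4.** Let $k=1$ and let the norm be arbitrary.

(a) If $K<\infty$, then for every $A$ some $\sqrt{K\gamma}$-Lipschitz function $h$ satisfies $\ell(h,A)\le\Lambda_{\rm all}+\gamma\Delta(A)^2$. In particular, such an $h$ satisfies (3) after an optimal attack on any learner.

(b) For every $L<\sqrt{K\gamma}$, there are four samples, a learner and an optimal attack for which no $L$-Lipschitz function satisfies (3).

The proof is in Supplementary material A.2. For $\ell_p$ with $d\ge2$ and $2\le p<\infty$, the sharp smoothness inequality gives $K=p-1$ [2]. For the remaining $p$ we have $K=\infty$. To see this, let $\varepsilon\to0$ with $(x,z)=(e_1,\varepsilon e_2)$ if $1\le p<2$, and with $(x,z)=(e_1+e_2,\varepsilon(e_1-e_2))$ if $p=\infty$.

### 3.3 Stability and accuracy of the learned predictor

A regularized learner does not accept a larger penalty unless it gets a better fit in return. Hence (3) bounds the learner's own output.

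**Corollary 5.** Let $A$ be an optimal attack.

(a) Suppose that no function satisfying (3) has a smaller Lipschitz constant than $h_A$. Then $\operatorname{Lip}(h_A)\le\sqrt\gamma$ for the Euclidean norm and any $k$, and $\operatorname{Lip}(h_A)\le\sqrt{K\gamma}$ for any norm and $k=1$.

(b) In (1), for all data and all $\tau>0$,
$$\|\theta(A)\|_2^2\le d\gamma=c.$$
For $\rho(t)=t^2$, we have $\|\theta(A)\|_2^2\le\gamma$.

*Proof.* Part (a) is immediate from Theorems 3 and 4. For (b), Theorem 3 gives $\theta'$ with $\|\theta'\|_2^2\le\gamma$ whose loss is at most that of $\theta(A)$. Optimality of $\theta(A)$ implies $\Omega(\theta(A))\le\Omega(\theta')$. This settles the ridge case. The general case follows from Lemma 10(b) in Supplementary material A.3. ∎

Part (a) applies to Lipschitz regularization in the spirit of [16], that is, to minimizers of $\ell(h,A)+\tau\operatorname{Lip}(h)$ over all functions. Its hypothesis also holds for the learner used to prove Theorem 4(b), so its constants are optimal.

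The next result shows that the poisoned predictor still fits the clean data whenever a stable predictor does.

**Proposition 6.** Let $h_A$ minimize $\ell(h,A)+\Omega(h)$ over a class $\mathcal H$, for any penalty $\Omega\ge0$, and let $J(A)\ge0$. Take $h_0\in\mathcal H$ with $L_0=\operatorname{Lip}(h_0)<\sqrt\gamma$, and put $E_0=(\ell(h_0,X)+\Omega(h_0))^{1/2}$. Then
$$\sqrt\gamma\,\Delta(A)\le\ell(h_A,A)^{1/2}\le\frac{\sqrt\gamma\,E_0}{\sqrt\gamma-L_0},\qquad
\ell(h_A,X)^{1/2}\le\frac{\sqrt\gamma+\operatorname{Lip}(h_A)}{\sqrt\gamma-L_0}\,E_0 .$$

*Proof.* Put $E=\ell(h_A,A)^{1/2}$. The first inequality restates $J(A)\ge0$. Comparison with $h_0$ gives $E\le E_0+L_0\Delta(A)\le E_0+L_0E/\sqrt\gamma$, which is the second. The third follows from $\ell(h_A,X)^{1/2}\le E+\operatorname{Lip}(h_A)\Delta(A)$. ∎

## 4 Proposed method: Spectral initialization of the attacker

The attacker's problem in (1) is not concave, so a gradient method may miss its optimum. We give two guarantees that do not require a globally optimal attack.

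### 4.1 Finitely many inner iterations

For $k=1$, the matrix $yy^\top-\gamma XX^\top$ has at most one positive eigenvalue. That eigenvalue is $\Lambda_{\rm lin}$, and $\Lambda_{\rm lin}=0$ if there is none. Let $\tilde J$ be the attacker's payoff against the unrolled learner $\theta^{(T_3)}(A)$ started from $\theta^{(0)}=0$.

> **Algorithm 1: Attack with a stability guarantee**
>
> 1. If $yy^\top-\gamma XX^\top$ has a positive eigenvalue, let $v$ be a corresponding unit eigenvector. Otherwise let $v=0$.
> 2. Set $A^{(0)}=(I-vv^\top)X$.
> 3. Compute $A^{(1)},\dots,A^{(T_2)}$ by the updates of [14].
> 4. Return the last iterate with $\tilde J(A^{(t)})\ge\Lambda_{\rm lin}$.

By the proof of Lemma 2, $A^{(0)}$ passes the test in line 4. If the updates do not decrease $\tilde J$, the output is simply $A^{(T_2)}$. Line 1 reduces to one eigenvalue problem of order at most $d+1$. The initial point does not depend on $\tau$, so the gradient formula of [14] applies unchanged to these iterates.

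**Theorem 7.** Let $A$ be the output of Algorithm 1. Suppose that $\theta\mapsto\|y-A\theta\|_2^2+\Omega(\theta)$ has a $\beta$-Lipschitz gradient and that the learner's step sizes lie in $(0,1/\beta]$. Then, for all data, $\tau$, $T_2$ and $T_3$,
$$\|\theta^{(T_3)}(A)\|_2^2\le\max\{4,d\}\,\gamma .$$

For $d\ge4$ this is again the bound $c$. The proof is in Supplementary material A.3.

### 4.2 Locally optimal attacks

With enough samples, any local optimum will do, however it was found.

**Theorem 8.** In (1), let $m\ge d+2$ and let $A$ be a local maximizer of $J$. Then both bounds of Corollary 5(b) hold.

The proof is in Supplementary material A.4.

## 5 Examples

### 5.1 Absence of a saddle point

Take $d=k=\gamma=1$ and the samples $(-1,0)$, $(0,2)$, $(1,0)$. Merging two neighbors is optimal in (2), and $\Lambda_{\rm all}=3/2$.

Now move the outer inputs to $-2/3$ and $2/3$, and send the middle input to one of these two points at random. The cost is $2/3$. Any fixed $h$ has expected loss at least $2\min_u\{u^2+(2-u)^2/2\}=8/3$. The expected payoff is therefore at least $2>\Lambda_{\rm all}$, so no single $h$ satisfies Theorem 3(a) for all $A$.

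### 5.2 Sharpness of the constant $c$

Suppose that $|t|-\mu\le\rho(t)\le|t|$. Take one sample with input $x=(1,b,\dots,b)$, where $0<b<1$, and label $s\in(0,\sqrt\gamma\|x\|_2)$. Let $a\in\mathbb R^d$ be an optimally poisoned input, let $\theta$ be the learner's response, and let $\tau\to0$.

Proposition 6 with the comparator $sx/\|x\|_2^2$ gives $a\to x$ and $a^\top\theta\to s$. Comparing $\theta$ with the multiple of $e_1$ that fits the poisoned sample gives $\|\theta\|_1\le s+\mu d+o(1)$. Since $x^\top\theta\le(1-b)|\theta_1|+b\|\theta\|_1$, we obtain
$$\liminf_{\tau\to0}|\theta_1|\ge s-\frac{b\mu d}{1-b}.$$

For the lasso we have $\mu=0$, and letting $s\uparrow\sqrt\gamma\|x\|_2$ and $b\uparrow1$ shows that the supremum of $\|\theta\|_2^2$ is exactly $c$. For a fixed smoothing $\mu>0$, the supremum is $(1-o(1))c$ as $c\to\infty$.

By Section 2.1, exchanging the two lower levels gives the bound $c/d$. In the worst case, the order of play thus changes the guarantee by a factor $d$ for the lasso and leaves it unchanged for ridge regression. This is consistent with the comparison reported in [9].

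### 5.3 Comparison with the bilevel model

Take $m=d=1$, $y=1$ and $\rho(t)=t^2$, so that $\theta(a)=a/(a^2+\tau)$. Without an attacker, $\theta(x)$ is unbounded over $x$ and $\tau$. The bilevel model therefore has no bound like Corollary 5.

Poisoning need not shrink the predictor on a given dataset, however. For $x=1$, $\gamma>1$ and small $\tau$, we have $J'(1)<0$, and $J(a)<J(1)$ for $a>1$. By Proposition 6, an optimal attack then lies in $(\sqrt\tau,1)$, where $\theta(a)>\theta(1)$.

## 6 Conclusion

**Summary.** An attacker who moves first and pays a quadratic cost leaves data on which no learner outperforms all $\sqrt\gamma$-Lipschitz functions. For scalar labels and other norms, the exact constant is determined by 2-uniform smoothness. These facts give a sharp stability guarantee for the trilevel model of [14], which persists under finite unrolling.

**Limitation and future work.** The results are for the squared loss, and they give a uniform ceiling rather than an improvement on every dataset. The example in Section 5.2 has a single sample, so smaller constants may hold for restricted designs. For nonlinear learners we have no efficient counterpart of Algorithm 1, since (2) is a clustering problem. We also do not know the best constant for vector labels and non-Euclidean norms.

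# Supplementary materials

## A Proofs

We use three classical facts.

- A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun).
- The same holds for real-valued maps on a subset of any metric space (McShane).
- For a continuous convex–concave function on a product of convex sets, the first of which is compact, $\min\sup=\sup\min$ (Sion).

### A.1 Proof of Theorem 3

The following identity is known from determinantal sampling; see, e.g., [6]. For graph Laplacians, it is a form of the matrix-forest theorem [4, 13].

**Lemma 9.** Let $B$ be a real matrix with $m$ rows. For a set $F$ of column indices, let $\Pi_F$ be the orthogonal projector onto the span of the columns $B_F$. Then $I-(I+BB^\top)^{-1}$ is a convex combination of the matrices $\Pi_F$.

*Proof.* Put $\omega_F=\det(B_F^\top B_F)\ge0$, with $\omega_\emptyset=1$. Expansion in principal minors gives $\det(I+BB^\top)=\sum_F\omega_F$.

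Append a column $z$ to $B$. The left side increases by $\det(I+BB^\top)\,z^\top(I+BB^\top)^{-1}z$. The new Gram determinants on the right are $\omega_F\,z^\top(I-\Pi_F)z$. Since $z$ is arbitrary,
$$(I+BB^\top)^{-1}=\frac{\sum_F\omega_F(I-\Pi_F)}{\sum_F\omega_F}.\qquad∎$$

*Proof of Theorem 3.* For (a), let $\mathcal V=\{e_i-e_j\}\subset\mathbb R^m$ and $\Lambda=\Lambda_{\rm all}$. For (b), let $\mathcal V=\mathbb R^m$ and $\Lambda=\Lambda_{\rm lin}$. Put $G=YY^\top-\gamma XX^\top$. If $\Pi$ projects onto the span of a subset of $\mathcal V$, then
$$\operatorname{tr}(\Pi G)\le\Lambda.\tag{4}$$
In case (b), this is the definition of $\Lambda$. In case (a), the subset is the edge set of a graph, and $\Pi$ subtracts the mean on each connected component. Thus $\operatorname{tr}(\Pi G)$ is the value of a partition in (2).

We claim that some $H\in\mathbb R^{m\times k}$ satisfies
$$\|Y-H\|_F^2\le\Lambda+\gamma\|A-X\|_F^2,\qquad \|H^\top v\|_2^2\le\gamma\|A^\top v\|_2^2\quad(v\in\mathcal V).\tag{5}$$
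The first condition defines a compact set and the others are closed. It therefore suffices to treat finitely many vectors $v_1,\dots,v_q\in\mathcal V$.

We dualize the squared constraints, as in Ball's approach to Lipschitz extension [1]. For $w\in\mathbb R_+^q$, put
$$S=\sum_jw_jv_jv_j^\top,\qquad N=I-(I+S)^{-1},$$
$$\mathcal L(H,w)=\|Y-H\|_F^2+\operatorname{tr}(H^\top SH)-\gamma\operatorname{tr}(A^\top SA).$$
For any matrix $W$ with $m$ rows, completing the square gives
$$\min_Z\ \|W-Z\|_F^2+\operatorname{tr}(Z^\top SZ)=\operatorname{tr}(W^\top NW),\tag{6}$$
with minimizer $Z=(I-N)W$.

We apply (6) twice. For $W=Y$, the minimizer lies in the ball $\mathcal B=\{H:\|Y-H\|_F\le\|Y\|_F\}$, because $0\preceq N\preceq I$. For $W=X$, the choice $Z=A$ gives $\operatorname{tr}(A^\top SA)\ge\operatorname{tr}(X^\top NX)-\|A-X\|_F^2$. Together,
$$\min_{H\in\mathcal B}\mathcal L(H,w)\le\operatorname{tr}(NG)+\gamma\|A-X\|_F^2 .$$
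Lemma 9 with columns $\sqrt{w_j}\,v_j$, combined with (4), shows that $\operatorname{tr}(NG)\le\Lambda$. By Sion's theorem, some $H\in\mathcal B$ has $\sup_{w\ge0}\mathcal L(H,w)\le\Lambda+\gamma\|A-X\|_F^2$. Finiteness of this supremum forces the $q$ constraints, and $w=0$ gives the bound on the loss. This proves (5).

In case (a), (5) says that sending $a_i$ to the $i$th row of $H$ is a well-defined $\sqrt\gamma$-Lipschitz map. Kirszbraun's theorem extends it to $\mathbb R^d$.

In case (b), $A^\top v\mapsto H^\top v$ is a well-defined linear map of norm at most $\sqrt\gamma$ on the row space of $A$. It sends $a_i$ to the $i$th row of $H$, and we extend it by zero on the orthogonal complement. ∎

### A.2 Proof of Theorem 4

*Proof of (a).* Fix $L>\sqrt{K\gamma}$ and let $V(A)=\min\{\ell(h,A):\operatorname{Lip}(h)\le L\}$. The function $\sqrt V$ is bounded and Lipschitz in $A$. Hence $V-\gamma\Delta^2$ has a maximizer $A^*$. We show that its value is at most $\Lambda_{\rm all}$.

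*Step 1: a dual flow.* Partition the samples according to equal rows of $A^*$. Let block $C$ have size $n_C$ and location $z_C$, and put $V_0=\sum_C\sum_{i\in C}(y_i-\bar y_C)^2$. By McShane's theorem,
$$V(A^*)=V_0+\min\Big\{\sum_Cn_C(\bar y_C-h_C)^2:\ |h_C-h_{C'}|\le L\|z_C-z_{C'}\|\ \text{ for all }C,C'\Big\}.$$
Orient the complete graph on the blocks arbitrarily. For a real flow $\varphi$ on its edges, let $s_C$ be the net outflow at $C$. Duality for convex quadratic programs with linear constraints gives
$$V(A^*)=V_0+\max_\varphi Q(\varphi,z),\qquad Q(\varphi,z)=\sum_C\Big(2s_C\bar y_C-\frac{s_C^2}{n_C}\Big)-2L\sum_{\{C,C'\}}|\varphi_{CC'}|\,\|z_C-z_{C'}\|,\tag{7}$$
and the maximum is attained. The same formula holds when the blocks are moved to other locations.

Choose a maximizing $\varphi$ with minimal support. Its support is a forest. Indeed, adding a circulation along a cycle of the support preserves $s$ and changes $Q$ linearly until the flow on some edge vanishes. The slope is zero by optimality, so a cycle would allow a smaller support.

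*Step 2: the flow vanishes.* Suppose that $\varphi\ne0$. Choose two leaves $C_1,C_2$ of one tree of its support, and let $\psi$ be the unit flow along the path from $C_1$ to $C_2$. Write $n_j=n_{C_j}$ and $\nu=1/n_1+1/n_2$.

For small $|t|$, the absolute value of $\varphi+t\psi$ is affine in $t$ on each edge of the support. Let $\epsilon_j\in\{\pm1\}$ be its slope on the edge at $C_j$. Let $u_j$ be the vector of norm one that points from the location of the neighbor of $C_j$ towards $z_{C_j}$. Move the two leaves to
$$z_{C_j}(t)=z_{C_j}-\frac{\epsilon_jt}{Ln_j}\,u_j,$$
keep the other blocks fixed, and call the resulting attack $A_t$.

The edge at $C_j$ shortens by exactly $\epsilon_jt/(Ln_j)$. If the path is a single edge, these two changes add. No other edge of the support changes length. Hence $Q(\varphi+t\psi,z(t))$ is a quadratic polynomial in $t$ near zero. The first sum in (7) contributes $-\nu$ to the coefficient of $t^2$, and the edge term contributes $2\nu$. Therefore
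$$\tfrac12\big(V(A_t)+V(A_{-t})\big)\ge V(A^*)+\nu t^2 .$$
The definition of $K$, applied to each moved sample, gives
$$\tfrac12\big(\Delta(A_t)^2+\Delta(A_{-t})^2\big)\le\Delta(A^*)^2+\frac{K\nu t^2}{L^2}.$$
Since $K\gamma<L^2$, one of $A_t$ and $A_{-t}$ improves on $A^*$. This is a contradiction.

*Step 3: conclusion.* Thus $\varphi=0$ and $V(A^*)=V_0$. By (2), $V(A^*)-\gamma\Delta(A^*)^2\le\Lambda_{\rm all}$, and so $V(A)\le\Lambda_{\rm all}+\gamma\Delta(A)^2$ for every $A$.

Fix $A$ and let $L\downarrow\sqrt{K\gamma}$. The optimal fitted values are bounded, so a subsequence converges. McShane's theorem extends the limit to the required function. ∎

*Proof of (b).* Consider the learner that predicts the mean label at each occupied location and extends these values with the least Lipschitz constant. Against it, $J(A)$ is at most the value in (2) of the partition into equal rows of $A$. By Lemma 2, $\max J=\Lambda_{\rm all}$.

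Since $L^2<K\gamma$, we can choose $x$, $z\neq0$ and $\delta>0$ such that
$$L^2\|z\|^2<\delta^2<\gamma D/2,\qquad D=\|x+z\|^2+\|x-z\|^2-2\|x\|^2 .$$
Take the four samples $(\epsilon x+\epsilon'z,\ \epsilon M+\epsilon'\delta)$ with $\epsilon,\epsilon'\in\{\pm1\}$, where $M$ is large. In any norm, the midpoint of two points minimizes the sum of the squared distances to them. The partitions therefore have the following values in (2).

- Grouping by $\epsilon'$ has value $4M^2-4\gamma\|x\|^2$.
- Grouping by $\epsilon\epsilon'$ has value $4M^2+4\delta^2-\gamma(4\|x\|^2+2D)$, which is smaller. The partition with one block has this value as well.
- Every other partition has value at most $\frac83M^2+O(M)$.

For large $M$, it is thus optimal to move each sample to $\epsilon'z$. The mean labels at $\pm z$ are then $\pm\delta$. A function satisfying (3) must take exactly these values, so its Lipschitz constant is at least $\delta/\|z\|>L$. ∎

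### A.3 Proof of Theorem 7

**Lemma 10.** Let $\Omega$ be as in (1).

(a) If $g\in\partial\Omega(\theta)$, then $\|g\|_2\|\theta\|_2\le\sqrt d\,g^\top\theta$.

(b) If $\Omega(\theta)\le\Omega(\theta')$, then $\|\theta\|_2\le\sqrt d\,\|\theta'\|_2$.

*Proof.* A nonnegative nonincreasing vector is a nonnegative combination of the vectors $e_1+\dots+e_j$. The cosine of the angle between two of the latter is at least $1/\sqrt d$. By bilinearity and the triangle inequality, any two nonnegative nonincreasing vectors $u,v$ satisfy
$$\|u\|_2\|v\|_2\le\sqrt d\,u^\top v.\tag{8}$$

For (a), we have $g_j\theta_j=|g_j||\theta_j|$, and $|\theta_i|<|\theta_j|$ implies $|g_i|\le|g_j|$. One permutation therefore sorts both $|g|$ and $|\theta|$, and (8) applies.

For (b), $\theta'=0$ forces $\theta=0$, so assume $\theta'\ne0$. Since $\Omega$ is invariant under signed permutations, we may take both vectors nonnegative and nonincreasing. The right derivatives $g_j=\tau\rho'_+(\theta'_j)$ form a nonzero, nonnegative, nonincreasing subgradient at $\theta'$. Convexity gives $g^\top\theta\le g^\top\theta'\le\|g\|_2\|\theta'\|_2$, and (8) finishes the proof. ∎

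*Proof of Theorem 7.* Since $\tilde J(A)\ge\Lambda_{\rm lin}$, Theorem 3(b) gives $\theta'$ with
$$\|\theta'\|_2\le\sqrt\gamma,\qquad \|y-A\theta'\|_2\le\|y-A\theta^{(T_3)}\|_2 .$$
If $\Omega(\theta^{(T_3)})\le\Omega(\theta')$, then Lemma 10(b) gives $\|\theta^{(T_3)}\|_2^2\le d\gamma$.

Otherwise the learner's objective $f$ satisfies $f(\theta^{(T_3)})\ge f(\theta')$. For a convex $f$ with $\beta$-Lipschitz gradient, a gradient step of size $\alpha\le1/\beta$ satisfies [3, Theorem 10.16]
$$2\alpha\big(f(\theta^{(t+1)})-f(u)\big)\le\|\theta^{(t)}-u\|_2^2-\|\theta^{(t+1)}-u\|_2^2\qquad\text{for all }u.$$
Taking $u=\theta^{(t)}$ shows that the objective values do not increase. Hence they are all at least $f(\theta')$. Taking $u=\theta'$ then shows that the distance to $\theta'$ does not increase. As $\theta^{(0)}=0$, we obtain $\|\theta^{(T_3)}\|_2\le2\|\theta'\|_2\le2\sqrt\gamma$. ∎

### A.4 Proof of Theorem 8

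*Proof.* Let $\theta=\theta(A)$, $r=y-A\theta$ and $g=A^\top r$. Then $2g\in\partial\Omega(\theta)$ and $g^\top\theta\ge0$. If $g=0$, then $\theta$ minimizes $\Omega$, so $\theta=0$. Assume that $g\neq0$.

Since $m\ge d+2$, some unit vector $e$ is orthogonal to $y$ and to all columns of $A$. For $A_t=A+teg^\top$ and any $u$,
$$\|y-A_tu\|_2^2=\|y-Au\|_2^2+t^2(g^\top u)^2 .$$
The learner thus faces the same problem at $A_t$ and at $A_{-t}$. Let $\theta_t$ solve it, and let $f$ be the learner's objective at $A$. The subgradient inequality at $\theta$ and the optimality of $\theta_t$ give
$$\|A(\theta_t-\theta)\|_2^2\le f(\theta_t)-f(\theta)\le t^2\big((g^\top\theta)^2-(g^\top\theta_t)^2\big).$$
It follows that $g^\top\theta_t\le g^\top\theta$, and that $g^\top\theta_t=r^\top A\theta_t\to g^\top\theta$ as $t\to0$. The first fact yields
$$\|y-A\theta_t\|_2^2\ge\|r\|_2^2-2g^\top(\theta_t-\theta)\ge\|r\|_2^2 .$$
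For small $t$, local optimality now implies
$$0\ge\tfrac12\big(J(A_t)+J(A_{-t})\big)-J(A)\ge t^2\big((g^\top\theta_t)^2-\gamma\|g\|_2^2\big).$$
Letting $t\to0$ gives $g^\top\theta\le\sqrt\gamma\,\|g\|_2$. By Lemma 10(a), $\|\theta\|_2^2\le d\gamma$. For $\rho(t)=t^2$ we have $g=\tau\theta$, and hence $\|\theta\|_2^2\le\gamma$. ∎
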